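\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Random Octonion Rotations for\\ Minimax-Optimal Attention Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier Rotations, introduced by Chen et al., rotate queries and keys so that the expected attention logit is multiplied by a prescribed positive-definite function of the lag. Their worst-case variance does not decrease with the head dimension $d$. We determine, for every $d$, the smallest worst-case variance that unbiased query/key rotations can guarantee for all such functions. When $8$ divides $d$, it is exactly $5/(2(d+2))$. It is attained by octonion multiplication on blocks of eight features in a random basis. The error of this estimator has tail at most $2\exp(-d\epsilon^2/(5+16\epsilon))$ for every unit query and key, and no unbiased rotations can improve the constant $5$. For exactly translation-invariant encodings the optimum is $4/(d+2)$. For each fixed modulation function we also find the optimal asymptotic variance and the optimal error exponent, and attain both at all lags with one construction.
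\end{abstract}

\section{Introduction}

Rotary Position Embedding (RoPE) \cite{rope} gives a transformer access to position by rotating pairs of query and key features. The rotation frequencies determine how attention varies with distance. Chen et al.\ \cite{clock} showed how to choose them for a desired profile $f$, such as a daily cycle. If $f$ is continuous and positive definite with $f(0)=1$, independent frequencies from its spectral measure make the rotated logit an unbiased estimator of $f(p-p')\,q^\top k$. They call this method Random Fourier Rotations (RFR), and they prove a concentration bound for it \cite[Propositions 3.1 and 3.2]{clock}.

That bound decays exponentially in the head dimension $d$ when the query and key are spread over many feature pairs. Without such a condition RFR need not converge at all. Moreover, independent planar rotations are only one way to obtain an unbiased estimator. One could correlate the frequencies, change the basis, or use rotations that do not commute. We ask what the best choice is among all random orthogonal matrices indexed by position.

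The question has an exact answer. Our contributions, stated for unit queries and keys, are the following.

\begin{itemize}
\item \textbf{Random Octonion Rotations.} Under the hypotheses of \cite{clock}, we give an unbiased estimator that costs $O(d)$ operations per token. For $8\mid d$, its variance at lag $t$ is at most $5(1-f(t)^2)/(2(d+2))$. For every $f$ and $t$, this improves the worst-case variance of RFR by a factor of at least $(d+2)/5$. Convergence is exponentially fast in $d$ for every query and key (Propositions~\ref{prop:est} and~\ref{prop:conv}).

\item \textbf{Exact optimality.} Our main result is that this estimator has the minimax variance in every even dimension, and that the leading constant of its tail bound is best possible (Theorem~\ref{thm:main}). The proof determines the structure of all unbiased rotations for a generic finite sum of cosines.

\item \textbf{Optimal rates for each kernel.} For fixed $f$, as $d\to\infty$ through powers of two, the optimal worst-case variance at lag $t$ is $(1-f(t)^2+o(1))/d$. The optimal probability of an error of size $\epsilon<\sqrt{1-f(t)^2}$ is $\bigl(1-\epsilon^2/(1-f(t)^2)\bigr)^{d/2}e^{o(d)}$ (Theorem~\ref{thm:each}). For periodic kernels with few harmonics we obtain an exact optimum in finite dimension (Corollary~\ref{cor:per}).
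\end{itemize}

\section{Related Work}

\subsection{Relative Positional Encoding}
Relative encodings make the attention score depend on the lag between two tokens \cite{shaw}. The closest work to ours is \cite{clock}. The same unbiasedness identity appears for Gaussian frequencies in \cite[Theorem 3]{wire}. We know of no earlier optimality result for such rotation estimators.

Stochastic Positional Encoding \cite{spe} obtains unbiased modulation from Gaussian processes. With $d$ output features, a direct calculation gives variance $(1+f(t)^2(q^\top k)^2)/d$ for unit vectors. In the worst case this is $2/d$, which is below our minimax value when $d>8$. Those maps are not rotations, however: they distort norms and are noisy even at lag zero. Theorem~\ref{thm:main} shows that this gap cannot be closed while preserving norms. For a fixed kernel and lag, Theorem~\ref{thm:each} gives rotations whose asymptotic variance is no larger than that of the Gaussian construction.

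\subsection{RoPE and Its Extensions}
STRING \cite{string} extends RoPE to general commuting generators and retains exact translation invariance. Non-commuting rotations have been proposed as architectures, using learned Lie generators \cite{liere} or Clifford rotors (see the discussion in \cite[\S9.1]{ga}). Our lower bounds apply to any randomization of such encodings that is unbiased for the target kernel.

\subsection{Orthogonal Designs}
Linear spaces of scaled orthogonal matrices were studied by Hurwitz and Radon \cite{hurwitz,radon}. They underlie space--time block codes \cite{tarokh}. The idea of using them to turn inner products of unit vectors into correlations of matrices is familiar from Tsirelson's work \cite{tsirelson}. We apply it to vectors of Fourier features. Our lower bound also uses the standard device of decomposing an anticommuting family by its squares; see \cite{hrubes} for the theory of such families.

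\subsection{Fourier Features}
Sampling a kernel's spectral measure is due to Rahimi and Recht \cite{rff}. The variance and uniform error of their estimator are analyzed in \cite{ss,szabo}, and more evenly spread frequencies are studied in \cite{qmc}. These works approximate the scalar $f(t)$. Here an orthogonal matrix must approximate $f(t)I$ on an unknown pair of vectors. We use two other standard tools: stratified sampling, and a random change of basis that spreads a vector over its coordinates, as in \cite{ac}.

\section{Methodology}

\subsection{Motivation}\label{sec:mot}

A \emph{kernel} is a continuous positive-definite function $f:\R\to\R$ with $f(0)=1$. By Bochner's theorem, $f(t)=\int\cos(2\pi\xi t)\,d\mu(\xi)$ for a symmetric probability measure $\mu$.

A \emph{scheme} is a family $(R_p)_{p\in\R}$ of random orthogonal $d\times d$ matrices on one probability space. We assume no continuity, independence or commutativity. The scheme is \emph{unbiased} for $f$ if
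\[
\E[R_p^\top R_{p'}]=f(p-p')I\qquad\text{for all }p,p'.
\]
It is \emph{translation invariant} if $R_{p+h}^\top R_{p'+h}=R_p^\top R_{p'}$ almost surely for all $p,p',h$. As in \cite{clock}, the query $q$ and the key $k$ are fixed independently of the scheme's randomness. By homogeneity we take them to be unit vectors. The error and the \emph{risk} of a scheme are
\[
\Delta=(R_pq)^\top(R_{p'}k)-f(p-p')\,q^\top k,
\qquad
\mathcal{R}=\sup_{p,p',q,k}\E\Delta^2 .
\]
Throughout, we write
\[
t=p-p',\qquad c=f(t),\qquad s=q^\top k,\qquad
\gamma=\Var_{\xi\sim\mu}\cos(2\pi\xi t)=\frac{1+f(2t)}2-c^2\le1-c^2 .
\]

RFR rotates the $j$-th feature pair by the angle $2\pi\xi_jp$, with independent $\xi_j\sim\mu$. In our normalization, \cite[Proposition 3.2]{clock} reads
\begin{equation}\label{eq:old}
P(|\Delta|\ge\epsilon)\le2\exp\Bigl(-\frac{\epsilon^2}{2\sum_j\|q^{(j)}\|^2\|k^{(j)}\|^2}\Bigr),
\end{equation}
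where $q^{(j)}$ and $k^{(j)}$ are the $j$-th feature pairs. The sum can equal $1$ for every $d$, and this reflects a real limitation of RFR. Take $q=e_1$. For $k=e_1$ the variance is $\gamma$, and for $k=e_2$ it is $\E\sin^2(2\pi\xi t)=1-c^2-\gamma$. Thus, for every kernel and lag, some pair has variance at least $(1-c^2)/2$.

\subsection{Modulating Attention Logits via Random Octonion Rotations}

We use the following classical theorem. Write $b=2^{4a+e}b'$ with $b'$ odd and $0\le e\le3$, and put $\rho(b)=8a+2^e$.

\medskip\noindent\textbf{Hurwitz--Radon theorem} \cite{hurwitz,radon}. \emph{Real $b\times b$ matrices $E_1,\dots,E_r$ with $E_i^\top E_j+E_j^\top E_i=2\delta_{ij}I$ exist if and only if $r\le\rho(b)$.}
\medskip

We may take $E_1=I$. For $u\in\R^r$, the matrix $E(u)=\sum_iu_iE_i$ satisfies
\begin{equation}\label{eq:hr}
E(u)^\top E(u')+E(u')^\top E(u)=2(u^\top u')I .
\end{equation}
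In particular, $E(u)$ is orthogonal when $\|u\|=1$. For $b=2,4,8$ we can take $r=b$ and let $E(u)$ be left multiplication by $u$ in the complex numbers, quaternions or octonions.

Let $d$ be even, and split it as $d=b_1+\dots+b_m$ with $b_\beta\in\{2,4,8\}$. Block $\beta$ receives $n_\beta=b_\beta/2$ frequencies $\xi_{\beta j}\sim\mu$ and as many uniform phases $\phi_{\beta j}\in[0,2\pi)$. Let $O$ be a Haar-distributed orthogonal matrix. All these variables are independent. Define
\begin{align}
u_\beta(p)&=n_\beta^{-1/2}\bigl(\cos(2\pi\xi_{\beta j}p+\phi_{\beta j}),\ \sin(2\pi\xi_{\beta j}p+\phi_{\beta j})\bigr)_{j=1}^{n_\beta},\label{eq:u}\\
D_p&=\bigoplus_{\beta=1}^mE(u_\beta(p)),\qquad R_p=O^\top D_pO.\label{eq:R}
\end{align}
The variance of this scheme is governed by
\[
V=\frac{2(d+2m)}{d(d+2)} .
\]
If all blocks have size $2$, the logits are those of RFR in a random basis, and $V=4/(d+2)$. \emph{Random Octonion Rotations} use the least possible number of blocks, which we denote by $m_d$. Their value of $V$ is
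\begin{equation}\label{eq:Vd}
V_d=\frac{2(d+2m_d)}{d(d+2)},\qquad\text{so that}\qquad V_d=\frac{5}{2(d+2)}\quad\text{when }8\mid d .
\end{equation}

The change of basis reduces the analysis to one scalar random variable.

\begin{lemma}[Random Change of Basis]\label{lem:haar}
Let $Q$ be a random orthogonal $d\times d$ matrix, $O$ a Haar orthogonal matrix, $x$ a uniform point of $S^{d-1}$, and $\theta$ the first coordinate of a uniform point of $S^{d-2}$, all independent. Suppose that $a=x^\top Qx$ has mean $c$ and variance $v$. Then $(Oq)^\top Q(Ok)-cs$ has the same law as
\begin{equation}\label{eq:law}
s(a-c)+\sqrt{(1-s^2)(1-a^2)}\;\theta .
\end{equation}
Its mean is zero and its variance is
\begin{equation}\label{eq:var}
s^2v+(1-s^2)\frac{1-c^2-v}{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
The pair $(Oq,Ok)$ has the law of $(x,\,sx+\sqrt{1-s^2}\,y)$, where $y$ is conditionally uniform on the unit sphere of $x^\perp$. The projection of the unit vector $Q^\top x$ onto $x^\perp$ has length $\sqrt{1-a^2}$. Given $Q$ and $x$, the variable $x^\top Qy$ therefore has the law of $\sqrt{1-a^2}\,\theta$. This proves \eqref{eq:law}. The rest follows from $\E\theta=0$ and $\E\theta^2=1/(d-1)$.
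\end{proof}

We will also use a standard fact about a uniform $x\in S^{d-1}$. If $\R^d$ is an orthogonal sum of subspaces of dimensions $b_\beta$, the squared lengths $W_\beta$ of the components of $x$ have the Dirichlet law with parameters $b_\beta/2$. In particular,
\begin{equation}\label{eq:W}
\E W_\beta^{\,i}=\prod_{l=0}^{i-1}\frac{b_\beta+2l}{d+2l}.
\end{equation}

\begin{proposition}[Random Octonion Rotation Estimator]\label{prop:est}
For every kernel $f$, the scheme \eqref{eq:R} is unbiased. For all positions and all unit vectors $q,k$,
\[
\E\Delta^2=s^2\gamma V+(1-s^2)\frac{1-c^2-\gamma V}{d-1}\le(1-c^2)V .
\]
\end{proposition}

\begin{proof}
Put $Q=D_p^\top D_{p'}$. By \eqref{eq:hr}, the symmetric part of $Q$ acts on block $\beta$ as the scalar
\begin{equation}\label{eq:ab}
a_\beta=u_\beta(p)^\top u_\beta(p')=\frac1{n_\beta}\sum_j\cos(2\pi\xi_{\beta j}t).
\end{equation}
Hence $a=x^\top Qx=\sum_\beta W_\beta a_\beta$. The $a_\beta$ are independent of each other and of $x$, with mean $c$ and variance $\gamma/n_\beta$. Since $\sum_\beta W_\beta=1$, we get $\E a=c$ and
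\[
\Var a=\gamma\sum_\beta\frac{\E W_\beta^2}{n_\beta}
=\gamma\sum_\beta\frac{2(b_\beta+2)}{d(d+2)}=\gamma V .
\]
Lemma~\ref{lem:haar} gives unbiasedness and the variance formula. The upper bound follows from $\gamma\le1-c^2$ and $V\ge2/d\ge1/(d-1)$.
\end{proof}

The next result replaces \eqref{eq:old} by a bound that does not depend on how $q$ and $k$ are spread over the coordinates.

\begin{proposition}[Convergence for Every Query and Key]\label{prop:conv}
In the setting of Proposition~\ref{prop:est}, let $\sigma^2=s^2\gamma V+(1-s^2)/(d-1)\le V$. For every $\epsilon>0$,
\[
P(|\Delta|\ge\epsilon)\le2\exp\Bigl(-\frac{\epsilon^2}{2\sigma^2+16|s|\epsilon/d}\Bigr).
\]
In particular, when $8\mid d$, Random Octonion Rotations satisfy
\begin{equation}\label{eq:tail}
P(|\Delta|\ge\epsilon)\le2\exp\Bigl(-\frac{d\epsilon^2}{5+16\epsilon}\Bigr).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:conv}. Algorithm~\ref{alg} summarizes the method. Each block needs one $8\times8$ matrix--vector product, so the cost per token is $O(d)$.

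\begin{algorithm}
\caption{Random Octonion Rotations, for $8\mid d$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A kernel $f$ with spectral measure $\mu$
\STATE At initialization, draw $d/2$ frequencies from $\mu$ and $d/2$ uniform phases. Assign four of each to every block of eight features.
\STATE Draw a Haar orthogonal matrix $O$ and absorb it into the query and key projections.
\STATE For a token at position $p$, form the unit octonions $u_\beta(p)$ of \eqref{eq:u}.
\STATE Multiply block $\beta$ of its query and of its key on the left by $u_\beta(p)$.
\end{algorithmic}
\end{algorithm}

The uniform phases make the joint law of $(R_p)$ invariant under shifts of $p$. Translation invariance of each sample holds for blocks of size $2$, but fails in general for larger blocks. Note also that only cosines enter \eqref{eq:ab}. Both propositions therefore remain true for the folded frequency distributions of \cite{clock}, which replace $\xi$ by $|\xi|$.

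\subsection{Optimality among All Rotations}

\begin{theorem}[Minimax Optimality]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For every even $d$,
\[
\sup_{f}\ \inf_{\text{schemes unbiased for }f}\mathcal{R}=V_d .
\]
The supremum is the same over all kernels and over periodic kernels.
\item[(b)] If the infimum is restricted to translation-invariant schemes, the value is $4/(d+2)$.
\item[(c)] For odd $d$, no scheme is unbiased for $f(t)=\cos2\pi t$.
\item[(d)] Let $C>0$ and $C'\ge0$. Suppose that, for infinitely many $d$, every kernel has an unbiased scheme with
\[
P(|\Delta|\ge\epsilon)\le e^{o(d)}\exp\Bigl(-\frac{d\epsilon^2}{C+C'\epsilon}\Bigr)
\]
for all $\epsilon,p,p',q,k$, where the $o(d)$ term depends only on $d$. Then $C\ge5$.
\end{enumerate}
\end{theorem}

Allowing different maps for queries and keys, or allowing $d\times d$ contractions, does not enlarge the class of unbiased schemes. Indeed, suppose that $R_p$ and $S_p$ are contractions with $\E R_p^\top S_p=I$. For unit $q$ we have
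\[
\E\|R_pq-S_pq\|^2=\E\|R_pq\|^2+\E\|S_pq\|^2-2\le0 .
\]
So $R_p=S_p$ almost surely, and this matrix is orthogonal.

The lower bounds rest on a converse to our construction. For a generic finite spectrum, every unbiased scheme consists of Hurwitz--Radon blocks.

\begin{lemma}[Structure of Unbiased Schemes]\label{lem:structure}
Let $f(t)=\sum_{j=1}^N\alpha_j\cos(2\pi\omega_jt)$, with $\alpha_j>0$, $\sum_j\alpha_j=1$ and $0<\omega_1<\dots<\omega_N$. Suppose that the numbers
\begin{equation}\label{eq:sidon}
\omega_i+\omega_j\quad(i\ge j),\qquad\omega_i-\omega_j\quad(i>j)
\end{equation}
are all distinct. Let $(R_p)$ be unbiased for $f$. After changing each $R_p$ on a null set, the following holds almost surely. The map $p\mapsto R_p$ is continuous, and there are an orthogonal decomposition $\R^d=\bigoplus_\beta\mathcal V_\beta$ and probability vectors $(w_{\beta j})_{j=1}^N$ such that:
\begin{enumerate}
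\item[(i)] for every $t$, the symmetric part of $R_0^\top R_t$ acts on $\mathcal V_\beta$ as the scalar $\sum_jw_{\beta j}\cos(2\pi\omega_jt)$;
\item[(ii)] the numbers $b_\beta=\dim\mathcal V_\beta$ and $n_\beta=\#\{j:w_{\beta j}>0\}$ satisfy $2\le2n_\beta\le\rho(b_\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the scheme is a trigonometric polynomial.} Give random matrices the inner product $\E\tr(A^\top B)/d$. By unbiasedness, the $R_p$ have the same inner products as the vectors
\[
u(p)=\bigl(\sqrt{\alpha_j}\cos2\pi\omega_jp,\ \sqrt{\alpha_j}\sin2\pi\omega_jp\bigr)_{j=1}^N ,
\]
which span $\R^{2N}$. Hence $u(p)\mapsto R_p$ extends to a linear isometry. This gives random matrices $A_j,B_j$ such that, for each $p$, almost surely
\[
R_p=\sum_j\bigl(A_j\cos2\pi\omega_jp+B_j\sin2\pi\omega_jp\bigr).
\]
Take the right side as the definition of $R_p$. Almost surely it is orthogonal for every rational $p$, and then for every $p$ by continuity. Fix such an outcome.

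\emph{Step 2: its coefficients anticommute.} Define symmetric matrices
\[
X_j=\begin{pmatrix}0&A_j\\A_j^\top&0\end{pmatrix},\qquad
Y_j=\begin{pmatrix}0&B_j\\B_j^\top&0\end{pmatrix},\qquad
H(p)=\begin{pmatrix}0&R_p\\R_p^\top&0\end{pmatrix},
\]
and put $Z_j=(X_j-\mathrm{i}Y_j)/2$. Then
\[
H(p)=\sum_j\bigl(Z_je^{2\pi\mathrm{i}\omega_jp}+\overline{Z}_je^{-2\pi\mathrm{i}\omega_jp}\bigr),
\qquad H(p)^2=I .
\]
Since the frequencies \eqref{eq:sidon} are distinct, comparing coefficients in $H(p)^2=I$ gives
\[
Z_j^2=0,\qquad Z_iZ_j+Z_jZ_i=0,\qquad Z_i\overline Z_j+\overline Z_jZ_i=0\qquad(i\ne j).
\]
Taking real and imaginary parts shows that $X_j^2=Y_j^2$ and that the $2N$ matrices $X_1,Y_1,\dots,X_N,Y_N$ anticommute in pairs. The constant coefficient gives $\sum_jX_j^2=I$.

\emph{Step 3: decomposition.} Each $X_j^2$ is positive semidefinite and commutes with every $X_i$ and $Y_i$. Split $\R^{2d}$ into the joint eigenspaces of $X_1^2,\dots,X_N^2$. The eigenvalues on eigenspace $\beta$ form a probability vector $(w_{\beta j})_j$, and the eigenspace is invariant under all $X_i$ and $Y_i$.

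The matrices $X_j^2$ are block diagonal. So eigenspace $\beta$ has the form $\mathcal V'_\beta\oplus\mathcal V_\beta$, with the summands in the first and second copies of $\R^d$. The involution $H(0)$ exchanges the summands, so both have dimension $b_\beta$. Anticommutation gives
\[
H(0)H(t)+H(t)H(0)=2\sum_j\cos(2\pi\omega_jt)X_j^2 ,
\]
and the lower right block of this identity is (i).

Finally, consider $A_j/\sqrt{w_{\beta j}}$ and $B_j/\sqrt{w_{\beta j}}$ for those $j$ with $w_{\beta j}>0$. These are $2n_\beta$ maps from $\mathcal V_\beta$ to $\mathcal V'_\beta$. In orthonormal bases, Step 2 says that they satisfy the Hurwitz--Radon relations. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)--(c)]
We have $\rho(b)=1$ for odd $b$. So every block in Lemma~\ref{lem:structure} has even size, and the case $N=1$ proves (c). The upper bounds in (a) and (b) follow from Proposition~\ref{prop:est}, with $m=m_d$ and $m=d/2$ respectively. It remains to prove the lower bounds.

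\emph{A hard kernel.} Put $L=4N$ and $\omega_j=L^j$, and take the periodic kernel
\begin{equation}\label{eq:hard}
f_N(t)=\frac1N\sum_{j=1}^N\cos(2\pi L^jt).
\end{equation}
A coincidence in \eqref{eq:sidon} would give a nontrivial integer relation $\sum_jz_jL^j=0$ with $|z_j|\le3$. Its first nonzero coefficient would be divisible by $L\ge4$, which is impossible. So Lemma~\ref{lem:structure} applies to every scheme that is unbiased for $f_N$.

Independently of the scheme, draw uniform signs $\chi_1,\dots,\chi_N\in\{\pm1\}$ and a uniform $x\in S^{d-1}$. Test the scheme on $q=k=x$ at the positions $0$ and
\[
t=\frac12\sum_{j:\,\chi_j=-1}L^{-j}.
\]
Since $L$ is even, $L^jt\equiv(1-\chi_j)/4+r_j\pmod1$ with $0\le r_j\le1/(2(L-1))$. It follows that
\[
|\cos(2\pi L^jt)-\chi_j|\le\frac{\pi^2}{2(L-1)^2}\le\frac1{N^2}.
\]
Let $W_\beta$ be the squared length of the component of $x$ in $\mathcal V_\beta$, and put $w_j=\sum_\beta W_\beta w_{\beta j}$. Then $(w_j)$ is a probability vector. By Lemma~\ref{lem:structure}(i), $\Delta=\sum_j\cos(2\pi L^jt)(w_j-1/N)$. Therefore
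\begin{equation}\label{eq:signs}
\Bigl|\Delta-\sum_j\chi_j(w_j-1/N)\Bigr|\le\frac2{N^2}.
\end{equation}
Both $\Delta$ and the sum in \eqref{eq:signs} lie in $[-2,2]$, so their squares differ by at most $8/N^2$. The risk is at least the mean squared error of this random test. Averaging over the signs gives
\begin{equation}\label{eq:risk}
\mathcal R\ge\E\sum_jw_j^2-\frac1N-\frac8{N^2}.
\end{equation}

\emph{The cost of a block.} A convex function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ is superadditive. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:convex}
\sum_j\psi(w_j)\ge\sum_\beta\sum_j\psi(W_\beta w_{\beta j})\ge\sum_\beta n_\beta\,\psi(W_\beta/n_\beta).
\end{equation}
Take $\psi(w)=w^2$ and use \eqref{eq:W}. For almost every outcome of the scheme,
\begin{equation}\label{eq:cost}
\E_x\sum_jw_j^2\ge\frac1{d(d+2)}\sum_\beta\frac{b_\beta(b_\beta+2)}{n_\beta}.
\end{equation}
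For integers $n\ge1$ and even $b$, the condition $2n\le\rho(b)$ implies
\begin{equation}\label{eq:nb}
n\le b/2\quad\text{if }b\in\{2,4,8\},\qquad n\le b/4\quad\text{otherwise.}
\end{equation}
To check the second case, write $b=2^hb'$ with $b'$ odd. If $b'\ge3$, then $\rho(b)\le2^h\le b/3$. If $b=16$, then $\rho(b)=9$ and $n\le4$. If $b=2^h$ with $h\ge5$, then $\rho(b)\le2h+2\le b/2$.

By \eqref{eq:nb}, the cost $b(b+2)/n$ is at least $2b+4$ when $b\in\{2,4,8\}$, and at least $4b+8$ otherwise. In both cases it is at least $2b+4m_b$, since $m_b=1$ in the first case and $m_b\le b/2$ always. Also $\sum_\beta m_{b_\beta}\ge m_d$, by the minimality of $m_d$. So the right side of \eqref{eq:cost} is at least $V_d$. Letting $N\to\infty$ in \eqref{eq:risk} proves (a).

\emph{Translation-invariant schemes.} By continuity, the invariance identity holds almost surely for all $p,p',h$ at once. Then $t\mapsto R_0^\top R_t$ is a continuous one-parameter group of orthogonal matrices. In a suitable basis it is a direct sum of planar rotations, and on each plane its symmetric part is a single cosine $\cos(2\pi\xi t)$. Cosines with distinct nonnegative frequencies are linearly independent. Comparison with Lemma~\ref{lem:structure}(i) therefore shows that all $w_{\beta j}$ lie in $\{0,1\}$, so $n_\beta=1$. The sum in \eqref{eq:cost} is then at least $4d$, which proves (b).
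\end{proof}

Part (d) uses the same test with an exponential moment; see Appendix~\ref{app:five}.

The particular frequencies in \eqref{eq:hard} serve to make the example periodic. Suppose instead that $f=\sum_j\alpha_j\cos(2\pi\omega_jt)$ has rationally independent frequencies. Then the numbers \eqref{eq:sidon} are distinct, and Kronecker's theorem supplies lags that approximate every sign pattern. Unbiasedness gives $\E w_j=\alpha_j$, so the same proof yields $\mathcal R\ge V_d-\sum_j\alpha_j^2$. Thus Random Octonion Rotations are nearly optimal for almost every finite spectrum with $\sum_j\alpha_j^2\ll1/d$.

\subsection{Optimal Rates for a Given Kernel}

The hard kernels above have many more frequencies than the head has dimensions. If the kernel and the lag are fixed while $d$ grows, one can do better by stratifying the frequencies and letting the blocks grow slowly.

\begin{theorem}[Optimal Variance and Error Exponent]\label{thm:each}
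Fix a kernel $f$, and let $d\to\infty$ through powers of two. There are unbiased schemes, depending only on $f$ and $d$, with the following properties at every fixed pair of positions.
\begin{enumerate}
\item[(a)] Uniformly over unit vectors $q,k$,
\[
\E\Delta^2=\frac{(1-c^2)(1-s^2)+o(1)}d .
\]
\item[(b)] For $0<\epsilon<\sqrt{1-c^2}$,
\begin{equation}\label{eq:exponent}
\sup_{q,k}P(|\Delta|\ge\epsilon)=\Bigl(1-\frac{\epsilon^2}{1-c^2}\Bigr)^{d/2}e^{o(d)}.
\end{equation}
For $\epsilon>\sqrt{1-c^2}$, this probability is zero for all large $d$.
\end{enumerate}
Conversely, at every pair of positions, any sequence of unbiased schemes has $\sup_{q,k}\E\Delta^2\ge(1-c^2)/d$ and satisfies \eqref{eq:exponent} with ``$\ge$'' in place of ``$=$''.
\end{theorem}

The proof is in Appendix~\ref{app:each}. It needs no moment assumption on $\mu$.

\subsubsection{Periodic Functions}

For periodic kernels with few harmonics, the frequencies need not be sampled.

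\begin{corollary}[Periodic Case]\label{cor:per}
Let $f(t)=\sum_{j=0}^K\alpha_j\cos(2\pi jt/T)$, with $K\ge1$, $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. If $2K+1\le\rho(d)$, there is an unbiased scheme with
\[
\E\Delta^2=\frac{(1-c^2)(1-s^2)}{d-1}
\]
for all positions and all unit $q,k$. In particular, it has no error when $q=k$. For each pair of positions and each $s$ with $1/d\le s^2\le1$, no unbiased scheme has smaller worst-case variance over the pairs with $q^\top k=s$.
\end{corollary}

\begin{proof}
Let $u(p)\in\R^{2K+1}$ have coordinates $\sqrt{\alpha_0}$ and $\sqrt{\alpha_j}\cos(2\pi jp/T)$, $\sqrt{\alpha_j}\sin(2\pi jp/T)$ for $1\le j\le K$. Use one block of size $d$, and set $R_p=O^\top E(u(p))O$. By \eqref{eq:hr}, Lemma~\ref{lem:haar} applies with $a=c$ and $v=0$.

Now take any unbiased scheme. Apply Lemma~\ref{lem:haar} to $Q=R_p^\top R_{p'}$ with a new independent Haar matrix. The variance, averaged over pairs with inner product $s$, equals
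\[
\frac{(1-c^2)(1-s^2)+v(ds^2-1)}{d-1}.
\]
The term $v(ds^2-1)$ is nonnegative when $s^2\ge1/d$.
\end{proof}

For example, the best setting in the ablation of \cite{clock} truncates a periodic Gaussian at $K=6$. Since $13\le\rho(128)=16$, the corollary applies to that kernel in a head of dimension $128$.

\section{Comparison}

Table~\ref{tab} lists exact worst-case variances. The entry for RFR is attained by $f(t)=(1+\cos2\pi t)/2$ at $t=1/2$ with $q=k=e_1$. The other rows follow from Proposition~\ref{prop:est} and Theorem~\ref{thm:main}.

\begin{table}[htbp]
\centering
\caption{Largest variance over all kernels, lags, and unit queries and keys, for $8\mid d$.}\label{tab}
\medskip
\begin{tabular}{lccl}
\toprule
\textbf{Method}&\textbf{Variance}&$d=128$&\textbf{Optimal among}\\
\midrule
RFR \cite{clock}&$1$&$1$&--\\
RFR in a random basis&$4/(d+2)$&$0.031$&unbiased, translation invariant\\
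Random Octonion Rotations&$5/(2(d+2))$&$0.019$&all unbiased schemes\\
\bottomrule
\end{tabular}
\end{table}

The random basis accounts for the order $1/d$, and the octonion blocks account for the optimal constant. These are worst-case comparisons; for a particular pair $(q,k)$, RFR can have smaller variance. If the joint law of $(q,k)$ is already rotation invariant, RFR behaves on average like the second row. The remaining gain then concerns correlated pairs. For $q=k$, octonion blocks reduce the variance by a factor $8/5$, Theorem~\ref{thm:each} reduces it to $o(1/d)$, and Corollary~\ref{cor:per} reduces it to zero. We make no claim about trained models, whose queries and keys depend on the sampled rotations.

\section{Conclusion}

We determined how accurately unbiased rotations can impose a positive-definite modulation on attention logits. Random Octonion Rotations attain the exact minimax variance in every even dimension and the best leading constant in a uniform exponential tail bound. Size eight is optimal because a block should average as many frequencies as possible, and it is the largest size that can carry one frequency for every two features. For a fixed kernel, larger blocks with stratified frequencies attain the optimal asymptotic variance and error exponent. We leave open whether allowing bias lowers the constant $5/2$ in the minimax mean squared error.

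\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

Put $\zeta_\beta=a_\beta-c$. These variables are independent and centered, with $|\zeta_\beta|\le2$ and variance $\gamma/n_\beta$. Realize the Dirichlet weights as $W_\beta=G_\beta/G$, where the $G_\beta$ are independent Gamma variables of shape $n_\beta$ and scale $1$, and $G=\sum_\beta G_\beta$. Then $G$ is independent of $(W_\beta)$, and
\[
S:=\sum_\beta G_\beta\zeta_\beta=G\,(a-c).
\]
Let $\kappa^2=\E G^2=d(d+2)/4$. Jensen's inequality gives $\E G^{2i}\ge\kappa^{2i}$ for integers $i\ge1$. Hence $\E(a-c)^{2i}\le\E(S/\kappa)^{2i}$, and so
\begin{equation}\label{eq:cosh}
\E\cosh(\lambda(a-c))\le\E\cosh(\lambda S/\kappa).
\end{equation}
The same comparison, applied to the polar decomposition of a standard Gaussian vector in $\R^{d-1}$, gives
\begin{equation}\label{eq:theta}
\E\cosh(\lambda\theta)\le e^{\lambda^2/(2(d-1))}.
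\end{equation}

For $|y|<1/4$ we have $\E e^{yS}=\prod_\beta\E(1-y\zeta_\beta)^{-n_\beta}$. In the power series of $(1-z)^{-n}$, the coefficient of $z^2$ is $n(n+1)/2$. The ratio of the coefficients of $z^{i+1}$ and $z^i$ is $(n+i)/(i+1)$, which is at most $2$ for $i\ge2$ and $n\le4$. Also $|\E\zeta_\beta^i|\le2^{i-2}\gamma/n_\beta$ for $i\ge2$. Therefore
\[
\E(1-y\zeta_\beta)^{-n_\beta}\le1+\frac{(n_\beta+1)\gamma y^2}{2(1-4|y|)}.
\]
Since $\sum_\beta(n_\beta+1)=d/2+m=\kappa^2V$, it follows that
\begin{equation}\label{eq:S}
\E\cosh(yS)\le\exp\Bigl(\frac{\kappa^2V\gamma y^2}{2(1-4|y|)}\Bigr).
\end{equation}

Now use the representation \eqref{eq:law}. Put $B=8|s|/d$, and note that $4|s|/\kappa\le B$. The variable $\theta$ is symmetric and independent of $a$. For $\lambda\ge0$ with $B\lambda<1$, the bounds \eqref{eq:cosh}--\eqref{eq:S} give
\[
\E\cosh(\lambda\Delta)
\le\E\cosh(\lambda s(a-c))\;e^{\lambda^2(1-s^2)/(2(d-1))}
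\le\exp\Bigl(\frac{\sigma^2\lambda^2}{2(1-B\lambda)}\Bigr).
\]
If $\sigma=0$, then $\Delta=0$ almost surely. Otherwise, apply $P(|\Delta|\ge\epsilon)\le2e^{-\lambda\epsilon}\E\cosh(\lambda\Delta)$ with $\lambda=\epsilon/(\sigma^2+B\epsilon)$. This gives the first bound. The second follows from $|s|\le1$ and $2\sigma^2\le2V_d\le5/d$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(d)}\label{app:five}

Use the kernel $f_N$ with $N=d^2$ and the random test from the proof of part (a). Fix $\eta\in(0,1)$ with $C'\eta<1$, and put $\lambda=\eta d$. We bound $\ln\E e^{\lambda\Delta}$ from both sides.

\emph{Upper bound.} The assumed tail bound also holds for the random test, by averaging. Since $|\Delta|\le2$,
\[
\E e^{\lambda\Delta}\le1+\int_0^2\lambda e^{\lambda\epsilon}P(|\Delta|\ge\epsilon)\,d\epsilon .
\]
The expression $\eta\epsilon-\epsilon^2/(C+C'\epsilon)$ is positive only when $C+C'\epsilon<C/(1-C'\eta)$. So it never exceeds $C\eta^2/(4(1-C'\eta))$, and
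\begin{equation}\label{eq:up}
\ln\E e^{\lambda\Delta}\le\frac{C\eta^2d}{4(1-C'\eta)}+o(d).
\end{equation}

\emph{Lower bound.} The function $\ell(z)=\ln\cosh z$ is nonnegative, convex and $1$-Lipschitz. It satisfies $\ell(0)=0$ and $\ell(z)\ge z^2/2-z^4/12$. Use \eqref{eq:signs}, average over the signs, and apply Jensen's inequality to the remaining expectation:
\[
\ln\E e^{\lambda\Delta}\ge\E\sum_j\ell\bigl(\lambda(w_j-1/N)\bigr)-\frac{2\lambda}{N^2}.
\]
At most $\sum_\beta n_\beta\le d/2$ of the $w_j$ are nonzero. Drop the other terms. Removing the shift $1/N$ from the remaining terms costs at most $\lambda d/(2N)\le1$. By \eqref{eq:convex},
\[
\ln\E e^{\lambda\Delta}\ge\E\sum_\beta n_\beta\,\ell(\lambda W_\beta/n_\beta)-O(1).
\]

Condition on the scheme, and consider a block with parameters $b,n,W$. Put $U=dW/b$. By \eqref{eq:W},
\[
\E U=1,\qquad\E U^2=\frac{b+2}b\cdot\frac d{d+2},\qquad\E U^4\le24 .
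\]
By convexity, $n\,\ell(z/n)$ is nonincreasing in $n$. We may therefore replace $n$ by its upper bound from \eqref{eq:nb}. If $b\in\{2,4,8\}$, the block contributes at least
\[
\frac b2\,\E\ell(2\eta U)\ge b\Bigl(\frac54\cdot\frac d{d+2}\,\eta^2-16\eta^4\Bigr).
\]
Otherwise, Jensen's inequality shows that it contributes at least
\[
\frac b4\,\ell(4\eta)\ge b\Bigl(2\eta^2-\frac{16}3\eta^4\Bigr),
\]
which is larger. Summing over the blocks gives
\[
\ln\E e^{\lambda\Delta}\ge d\Bigl(\frac54\eta^2-16\eta^4\Bigr)-O(1).
\]
Compare this with \eqref{eq:up}, and let first $d\to\infty$ and then $\eta\to0$. We obtain $C\ge5$. \qed

\subsection{Proof of Theorem~\ref{thm:each}}\label{app:each}

Let $\vartheta$ be a coordinate of a uniform point of $S^{d-1}$ or $S^{d-2}$. Its density is proportional to $(1-z^2)^{d/2-O(1)}$, with a normalizing constant of order $\sqrt d$. Hence, whenever $z_d\to z\in(0,1)$,
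\begin{equation}\label{eq:cap}
P(|\vartheta|\ge z_d)=(1-z^2)^{d/2}e^{o(d)}.
\end{equation}

\emph{Lower bounds.} Take any unbiased scheme, put $Q=R_p^\top R_{p'}$, and fix a unit vector $q$. The variable $Z=\|Q^\top q-cq\|^2$ satisfies $0\le Z\le4$ and $\E Z=1-c^2$. Choose $k$ uniformly from $S^{d-1}$, independently of the scheme. Then $\Delta=(Q^\top q-cq)^\top k$ has the law of $\sqrt Z\,\vartheta$, with $\vartheta$ independent of $Z$. So $\E\Delta^2=(1-c^2)/d$, and some fixed $k$ has at least this variance.

Now let $0<\epsilon<\sqrt{1-c^2}$ and let $d$ be large. Since $Z\le4$, we have $P(Z\ge1-c^2-1/d)\ge1/(4d)$. Therefore
\[
\sup_kP(|\Delta|\ge\epsilon)\ge\frac1{4d}\,P\Bigl(|\vartheta|\ge\frac{\epsilon}{\sqrt{1-c^2-1/d}}\Bigr).
\]
By \eqref{eq:cap}, this is the lower bound in \eqref{eq:exponent}.

\emph{Stratification.} Let $F^{-1}:(0,1)\to\R$ be the quantile function of $\mu$. Put $g_t(y)=\cos(2\pi tF^{-1}(y))$, so that $\int_0^1g_t=f(t)$. Writing $\operatorname{osc}$ for supremum minus infimum, define
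\[
\delta_n(T)=\sup_{|t|\le T}\frac1n\sum_{j=0}^{n-1}\operatorname*{osc}_{(j/n,\,(j+1)/n)}g_t .
\]
We claim that $\delta_n(T)\to0$ as $n\to\infty$ for each fixed $T$. Fix $\Xi>0$. Since $F^{-1}$ is monotone, the intervals on which $|F^{-1}|\le\Xi$ contribute total oscillation at most $4\pi T\Xi$. There are at most $n\mu(|\xi|>\Xi)+2$ other intervals, and each contributes at most $2$. So
\[
\delta_n(T)\le\frac{4\pi T\Xi+4}n+2\mu(|\xi|>\Xi).
\]
Letting first $n$ and then $\Xi$ tend to infinity proves the claim.

\emph{The scheme.} Let $h\ge1$ with $2^h\le d$. Use $m=d/2^h$ blocks of size $2^h$, each with $h$ frequencies. This is possible because $\rho(2^h)\ge2h$. Put $M=hm$. For $0\le\beta<m$ and $0\le j<h$, draw independently
\[
y_{\beta j}\ \text{uniform on}\ \Bigl(\frac{jm+\beta}M,\frac{jm+\beta+1}M\Bigr),\qquad\xi_{\beta j}=F^{-1}(y_{\beta j}).
\]
Define $R_p$ by \eqref{eq:u} and \eqref{eq:R}, with $n_\beta=h$. As before, $a=\sum_\beta W_\beta a_\beta$, with $a_\beta$ given by \eqref{eq:ab}.

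Each block has one sample in each interval $(j/h,(j+1)/h)$. So, for every outcome,
\begin{equation}\label{eq:sure}
|a_\beta-c|\le\delta_h(|t|)\quad\text{for all }\beta,\qquad\text{and hence}\qquad|a-c|\le\delta_h(|t|).
\end{equation}
Given the frequencies, the mean of $a$ is $\bar a=M^{-1}\sum_{\beta,j}g_t(y_{\beta j})$. This average has one sample in each of the $M$ subintervals. Thus $\E a=\E\bar a=c$, and Lemma~\ref{lem:haar} shows that the scheme is exactly unbiased at every lag.

A random variable whose range has length $r\le2$ has variance at most $r^2/4\le r/2$. So $\Var\bar a\le\delta_M(|t|)/(2M)$. By the covariance formula for the Dirichlet law, the conditional variance of $a$ given the frequencies is
\[
\frac2{d+2}\cdot\frac1m\sum_\beta(a_\beta-\bar a)^2\le\frac{2\,\delta_h(|t|)^2}{d+2}.
\]
Consequently $v=\Var a$ satisfies
\begin{equation}\label{eq:dv}
d\,v\le\frac{2^h\,\delta_M(|t|)}{2h}+2\,\delta_h(|t|)^2 .
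\end{equation}

\emph{Choice of the block size.} For fixed $h$, we have $M=hd/2^h\to\infty$ as $d\to\infty$. Choose a strictly increasing sequence $d_h\ge2^h$ such that $2^h\delta_M(h)\le1$ whenever $d\ge d_h$. For $d\ge d_1$, use the largest $h$ with $d_h\le d$; for smaller $d$, use $h=1$. This choice depends only on $f$ and $d$, and $h\to\infty$ with $d$.

Fix $t$. Once $h\ge|t|$, the right side of \eqref{eq:dv} is at most $1/(2h)+2\delta_h(|t|)^2$, which tends to zero. Formula \eqref{eq:var} now proves (a).

For (b), put $\delta=\delta_h(|t|)$, so that $\delta\to0$. By \eqref{eq:sure}, for every unit pair $q,k$, the variable \eqref{eq:law} is bounded in absolute value by
\[
\delta+\sqrt{1-c^2+2\delta}\;|\theta| .
\]
If $\epsilon>\sqrt{1-c^2}$, this is smaller than $\epsilon$ for all large $d$. If $\epsilon<\sqrt{1-c^2}$, apply \eqref{eq:cap} with $z_d=(\epsilon-\delta)/\sqrt{1-c^2+2\delta}$. This gives the upper bound in \eqref{eq:exponent}, which matches the lower bound proved above. \qed

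\end{document}
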